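# Asymptotically Exact Minimax Estimation of Derivatives under Unknown Regular or Irregular Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust derivative estimators usually pay for their ignorance of the error distribution with a loss of efficiency. In this paper, we show that this loss can be removed. For an equidistant design, iid errors and a given Hölder ball, we construct one estimator of a derivative at a point that does not use the error density. The ratio of its maximal mean square error to the minimax risk for a known density tends to one. This holds for every density with finite Fisher information, every log-concave density, and every density with finitely many jumps or power-type singularities. For the first derivative at an interior point under smoothness of order five, and for any error density, its risk is asymptotically at most the optimized worst-case LowLAD risk formula with the Cramér–Rao variance substituted. We also prove that no estimator matches the known-density risk for all continuous bounded densities. The estimator is a theoretical construction and is not computationally practical.

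**Keywords:** adaptive estimation, Fisher information, Hellinger distance, irregular errors, LowLAD, minimax risk

## 1. Introduction

The accuracy with which a regression derivative can be estimated depends strongly on the error distribution, which is rarely known. Wang, Yu, Lin and Tong (2019) addressed this by applying least absolute deviation regression to differences of the responses. Their main theorem shows that, for any continuous bounded error density $f$, the resulting LowLAD estimator has optimized asymptotic mean square error (AMSE)

$$0.19\,|m^{(5)}(x_0)|^{6/11}g(0)^{-16/11}n^{-8/11},\qquad g(0)=2\int f^2 .$$

Their RLowLAD estimator reduces the variance by a third, and they asked whether the Cramér–Rao bound can be reached.

Two lines of work bear on this question. The first assumes finite Fisher information. Linton and Xiao (2007) matched the local likelihood estimator of the regression function, and Zhao and Xiao (2014) approached the information bound by combining quantiles. Young, Shah and Samworth (2026) also allowed the error law to depend on the covariates, and came within a constant factor of the minimax risk.

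The second line treats irregular errors, for which faster rates are possible. Meister and Reiß (2013) obtained a Poisson limit experiment for densities with jumps. Jirak, Meister and Reiß (2014) adapted in rate to unknown one-sided errors. For mixtures of symmetric log-concave densities, Compton and Valiant (2025) and Compton and Schramm (2026) matched the known-density rate up to logarithms, in location and linear models respectively. Wang and Gao (2026) removed the logarithms for symmetric log-concave location models. These results on adaptation lose at least a constant factor.

In this paper, we attain the known-density minimax risk itself, with ratio tending to one. One estimator does this for regular densities, log-concave densities, and densities with finitely many jumps or power-type zeros, cusps and poles. No symmetry or moment condition is needed. The smoothness class is taken as known, and the limit is for each fixed density. We are not aware of an earlier result of this kind.

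Section 2 presents the estimator and the main theorem. Section 3 compares it with LowLAD and shows that some restriction on the density is unavoidable. Section 4 concludes, and four appendices contain the proofs.

Our notation is as follows. We put $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, write $G_t$ for the law $G$ shifted by $t$, and use $*$ for convolution and $\|\cdot\|$ for the supremum norm. The Fisher information $\mathcal I(f)=4\int\{(\sqrt f)'\}^2$ is infinite if $\sqrt f$ is not absolutely continuous. Positive constants $c,C$ may depend on the error law and the fixed parameters, but not on $n$ or $m$.

## 2. Derivative Estimation with an Unknown Error Density

### 2.1. Motivation

We observe

$$Y_i=m(x_i)+\epsilon_i,\qquad x_i=i/n,\quad 1\le i\le n,$$

where the errors are iid with law $F$ and density $f$. Fix integers $1\le\nu<p$, constants $L,B>0$ and a point $x_0\in[0,1]$. Let $\mathcal M$ consist of the functions on $[0,1]$ such that $m^{(p-1)}$ is $L$-Lipschitz and $\|m^{(j)}\|\le B$ for $1\le j<p$. The target is $\tau(m)=m^{(\nu)}(x_0)$. LowLAD corresponds to $p=5$, $\nu=1$.

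Our benchmark is

$$R_n(F)=\inf_T\sup_{m\in\mathcal M}\mathrm E_{m,F}\{T-\tau(m)\}^2,$$

where $T$ may use $F$. Put $H(t)=H(F,F_t)$, let $h$ be the smallest positive solution of $nhH^2(h^p)=1$, and set

$$k=nh,\qquad \delta=h^p,\qquad \rho=h^{p-\nu}.$$

Thus $k$ observations can just detect a shift of size $\delta$. We use two conditions.

**(A1)** For some $a\in(0,2]$, $H^2(t')\le C(t'/t)^aH^2(t)$ whenever $0<t'\le t\le1$.

**(A2)** For each small $t$ there is a partition of $\mathbb R$ into at most $(\log 1/t)^C$ intervals, each carrying a probability law, with the following property. Draw from $F_y$, record only the interval, and redraw from that interval's law. The resulting law is within Hellinger distance $o(H(t))$ of $F_y$ as $t\to0$, uniformly in $|y|\le t$.

The main obstacle is that $m$ itself can be estimated only to order $\delta$. Residuals therefore blur a singularity of $f$ at exactly the scale that determines the risk.

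To get around this, we split a block of residuals into $J$ interlaced subsamples, which are almost exact replicates. Averages over many blocks then reveal all polynomials of degree $J$ in the probabilities of events for one subsample. Splitting weakens the signal by a factor $\sqrt J$, but polynomials of degree $J$ resolve differences of order $1/J$. The net gain removes the blur.

### 2.2. Estimation Methodology

Fix a closed interval $\mathcal E\subset[0,1]$ of positive length that does not contain $x_0$, and set

$$D=\lceil e^{(\log\log n)^2}\rceil,\quad N=\lceil e^{\sqrt{\log n}}\rceil,\quad s=\lceil(\log\log n)^3\rceil,\quad J=s^{10}.$$

Let $U_w^j$ be the law of a sum of $j$ independent uniform variables on $[0,w]$. Let $\mathcal T_\ell$ be the class of sets

$$\Big\{y\in\mathbb R^\ell:\sum_i\psi_i(y_i)\in I\Big\}.$$

Here $I$ is an interval, each $\psi_i$ is a step function with at most $D$ steps, and $\psi_{i+1}\ne\psi_i$ for at most $N$ indices.

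The *candidates* are a countable list of pairs $(\mu,G)$, with $\mu$ ranging over a sup-norm dense subset of $\mathcal M$ and $G$ over an $L_1$-dense set of densities. We screen them by comparing counts $Z$ with their expectations. All polynomials, intervals and step functions used in the screening have rational parameters.

**Step 1.** For every run $A$ of consecutive odd indices in $\mathcal E$, polynomial $P$ of degree less than $p$, and interval $I$, let

$$Z=\#\{i\in A:Y_i-P(x_i)\in I\}.$$

A candidate passes if $|\sqrt Z-\sqrt{\mathrm E_{\mu,G}Z}|\le\log n$ for all these counts. Let $\tilde m$ be the function in the first candidate that passes.

**Step 2.** For every dyadic $w\in[n^{-2p},1]$, every $0\le j\le s$ and every $\ell\ge1$, take the residuals $Y_i-\tilde m(x_i)$ at the even indices in $\mathcal E$ and add independent $U_w^j$ noise. Cut them into consecutive blocks of $J\ell$ values. Split block $b$ into vectors $R^{b,1},\dots,R^{b,J}\in\mathbb R^\ell$, where $R^{b,i}$ holds entries $i,i+J,i+2J,\dots$. For $T_1,\dots,T_J\in\mathcal T_\ell$, let

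$$Z=\#\{b:R^{b,i}\in T_i\text{ for all }i\le J\}.$$

A candidate passes if $|\sqrt Z-\sqrt{\mathrm E_{\mu,G}Z}|\le N$ for all these counts, with $\tilde m$ held fixed in the expectation.

**Step 3.** Let $\hat{\mathcal G}$ be the set of laws $G$ appearing in candidates that pass both steps. For a set $\mathcal G$ of laws, put

$$V(\mathcal G)=\inf_T\sup_{m\in\mathcal M,\,G\in\mathcal G}\mathrm E_{m,G}\{T-\tau(m)\}^2,$$

where $T$ takes values in $[-B,B]$ and uses only the observations outside $\mathcal E$. Our estimator $\hat m^{(\nu)}(x_0)$ is one that attains $V(\hat{\mathcal G})$. It is zero if no candidate survives.

This choice can be made measurably. The estimators $T$ form a weak\* compact metrizable set, and the maximal risk is jointly lower semicontinuous in $T$ and in the subset of the countable list. A Borel minimizer therefore exists (Bertsekas and Shreve, 1978, Proposition 7.33).

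**Theorem 1** *Let $1\le\nu<p$, $L,B>0$ and $x_0\in[0,1]$. For every error law $F$ with a density satisfying (A1) and (A2), as $n\to\infty$,*

$$\frac{\sup_{m\in\mathcal M}\mathrm E_{m,F}\{\hat m^{(\nu)}(x_0)-m^{(\nu)}(x_0)\}^2}{R_n(F)}\longrightarrow1,\qquad R_n(F)\asymp h^{2(p-\nu)}.$$

The theorem includes boundary points and higher-order derivatives. The estimator uses neither $F$, nor the constants in the two conditions, nor a bandwidth.

### 2.3. Error Densities Covered

Put $\varphi=\sqrt f$. We say that $f$ has *finitely many power singularities* if there is a finite set such that:

- $\varphi$ is locally absolutely continuous off the set;
- $\varphi'$ is square integrable outside every neighborhood of the set;
- on each side of each point $z$ of the set, either $\varphi'$ is square integrable near $z$, or $\varphi'(x)\sim c_0|x-z|^{\gamma-1}$ with $c_0\ne0$, $\gamma\in(-1/2,1/2]$ and $\gamma\ne0$.

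A finite jump counts as the exponent $\gamma=0$.

**Proposition 2** *Conditions (A1) and (A2) hold if (i) $\mathcal I(f)<\infty$, or (ii) $f$ is log-concave, or (iii) $f$ has finitely many power singularities. In case (iii), with smallest exponent $\gamma_0$, we have $H^2(t)\asymp t^{1+2\gamma_0}$ if $\gamma_0<1/2$, and $H^2(t)\asymp t^2\log(1/t)$ if $\gamma_0=1/2$.*

## 3. Comparison with Existing First-Order Derivative Estimators

Throughout this section, $p=5$, $\nu=1$ and $0<x_0<1$.

### 3.1. LowLAD and RLowLAD Estimators

The estimators compared by Wang et al. (2019) have optimized AMSE

$$c_*|m^{(5)}(x_0)|^{6/11}(\sigma_*^2/n)^{8/11},\qquad c_*=\tfrac{11}3\left(\tfrac{225}{64}\right)^{8/11}504^{-6/11}\approx0.31 .$$

Here $\sigma_*^2=1/\{2g(0)^2\}$ for LowLAD and $1/\{3g(0)^2\}$ for RLowLAD. The worst case over $\mathcal M$ is $|m^{(5)}(x_0)|=L$. The next result needs neither (A1) nor (A2).

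**Corollary 3** *For every error density $f$,*

$$\limsup_{n\to\infty}\,n^{8/11}\sup_{m\in\mathcal M}\mathrm E\{\hat m^{(1)}(x_0)-m^{(1)}(x_0)\}^2\le c_*L^{6/11}\mathcal I(f)^{-8/11},$$

*where the right side is zero if $\mathcal I(f)=\infty$.*

When $\mathcal I(f)$ is finite, the Cauchy–Schwarz inequality applied to $\int f^2=-\int(F-\frac12)f'$ gives $\mathcal I(f)\ge3g(0)^2$. So for every continuous bounded density, our limiting risk is at most the worst-case AMSE of RLowLAD, and at most $(2/3)^{8/11}<0.75$ times that of LowLAD. Table 1 shows that the gain can be a power of $n$.

| Error density | $H^2(t)$ | LowLAD | New estimator |
|---|---|---|---|
| normal, Laplace, Cauchy | $t^2$ | $n^{-8/11}$ | $n^{-8/11}$ |
| triangular, beta(2,2) | $t^2\log(1/t)$ | $n^{-8/11}$ | $(n\log n)^{-8/11}$ |
| semicircle, $c\exp(-\lvert x\rvert^{1/4})$ | $t^{3/2}$ | $n^{-8/11}$ | $n^{-16/17}$ |
| uniform, exponential | $t$ | not covered | $n^{-4/3}$ |
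| $\chi^2_1$ | $t^{1/2}$ | not covered | $n^{-16/7}$ |

Table 1: Orders of the mean square error. In every row the new estimator also attains the optimal constant.

### 3.2. A Limit to Adaptation

Theorem 1 cannot hold for all densities allowed in the LowLAD theorem. Compton and Valiant (2025) proved finite-sample obstructions of this type for location models. The following one concerns a fixed density.

**Theorem 4** *For every sequence of estimators $T_n$ there is a continuous bounded error density such that*

$$\sup_{m\in\mathcal M}\mathrm E_{m,F}\{T_n-m^{(1)}(x_0)\}^2>n^5R_n(F)$$

*for infinitely many $n$.*

## 4. Conclusion and Extensions

Under (A1) and (A2), not knowing the error density costs nothing, to first order, in minimax derivative estimation. The result has three limitations.

1. It concerns the maximal risk over a known Hölder ball. It does not give a bias expansion or a limit law for an individual $m$.
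2. The errors must be identically distributed, since their law is learned away from $x_0$.
3. The estimator is not computationally practical, and we give no rate for the convergence in Theorem 1.

A feasible version, and simultaneous adaptation to $p$ and $L$, remain open.

## Appendix A. Proof of Theorem 1

Let $H_D(P,Q)$ be the supremum of the Hellinger distance between $P$ and $Q$ after grouping into at most $D$ intervals. It is a translation invariant pseudometric, bounded by $H$, whose square is jointly convex. Convolution therefore cannot increase it, and $H_D(G*\beta,G)\le\sup_{t\in\operatorname{supp}\beta}H_D(G_t,G)$.

We also use the following standard facts.

- Total variation is at most $H$, and $H^2$ is subadditive over products.
- (Landau–Kolmogorov) On a fixed interval, if $u^{(p-1)}$ is $\lambda$-Lipschitz, then $\|u^{(i)}\|\le C(\|u\|+\|u\|^{1-i/p}\lambda^{i/p})$ for $i<p$.
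- (Kolmogorov–Tikhomirov) The functions on $[0,1]$ bounded by $\lambda\ge1$ with $2L$-Lipschitz $(p-1)$th derivative have an $\varepsilon$-net of log-cardinality at most $C\{\log(\lambda/\varepsilon)+\varepsilon^{-1/p}\}$.

To prepare for Corollary 3, we denote the true error law by $\bar F$ and treat two cases together.

- **Case 1:** $F=\bar F$ satisfies (A1) and (A2).
- **Case 2:** $\bar F$ is any law with a density, and $F=\bar F*U_\sigma^3$ for a fixed dyadic $\sigma\le1$.

In Case 2, $F$ has finite Fisher information because $U^3_\sigma$ does, so Proposition 2 applies to it. In both cases $H(t),h,k,\delta,\rho$ are computed from $F$, and $n$ is large. We shall prove

$$\sup_{m\in\mathcal M}\mathrm E_{m,\bar F}\{\hat m^{(\nu)}(x_0)-\tau(m)\}^2\le\{1+o(1)\}R_n(F).\tag{1}$$

### A.1. Preliminaries

**Lemma 5** *The following hold.*

*(a) $h\le n^{-c}$, $k\ge n^c$ and $\delta\ge n^{-p}$.*

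*(b) $c\min(x^2,x^a,\delta^{-a})\le kH^2(x\delta)\le C(x^a+x^2)$ for $x>0$.*

*(c) $H_D(F,F_t)\ge cH(t)$ for $t\ge n^{-p-1}$.*

*(d) $R_n(F)\ge c\rho^2$.*

**Proof** The function $H$ is continuous, subadditive, positive away from zero, and tends to $\sqrt2$ at infinity. Hence (A1) extends to any bounded range, and $ct\le H(t)\le Ct^{a/2}$ on $(0,1]$. This gives (a). Subadditivity, (A1) and $kH^2(\delta)=1$ give (b).

For small $t$, (A2) gives $H(t)\le H_D(F,F_t)+o(H(t))$. For $t$ bounded away from zero, a half-line suffices. This proves (c).

For (d), compare $m=0$ with $\kappa\delta\phi((x-x_0)/h)$, where $\phi$ is smooth and compactly supported with $\phi^{(\nu)}(0)\neq0$. For small $\kappa$ both lie in $\mathcal M$, and by (b) their sample laws are within total variation $1/2$. ■

**Lemma 6** *Let $Z$ range over the counts of independent observations in a countable class of sets that picks out at most $\Pi$ subsets from any doubled sample. Then*

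$$\mathrm P\big(\sup|\sqrt Z-\sqrt{\mathrm EZ}|>x+2\big)\le3\Pi e^{-x^2/2}.$$

**Proof** Let $Z'$ be the count in an independent copy of the sample. As $\mathrm E(\sqrt{Z'}-\sqrt{\mathrm EZ})^2\le1$, this difference is at most 2 in absolute value with probability at least $3/4$. Now swap paired observations at random. Then $Z+Z'$ is unchanged and $Z-Z'$ is a sum of at most $Z+Z'$ random signs. Since $|\sqrt Z-\sqrt{Z'}|\le|Z-Z'|/\sqrt{Z+Z'}$, Hoeffding's inequality and a union bound finish the proof. ■

In Step 1, $\Pi\le n^C$. In Step 2, locate the changes of the $\psi_i$, then their steps, and then count the cells of a hyperplane arrangement. This gives $\log\Pi\le CJND\log n=o(N^2)$. Moreover, $\tilde m$ is independent of the even observations. So any pair satisfies both screenings under its own law, except with probability smaller than every power of $1/n$.

Choose a candidate $(m^\circ,G^\circ)$ whose sample law is within total variation $n^{-5p}$ of the true one, and with $n\|G^\circ-\bar F\|_1\le n^{-5p}$. Let $\Omega$ be the event that both this candidate and $(m,\bar F)$ satisfy both screenings. Then $\mathrm P(\Omega^c)\le3n^{-5p}$.

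On $\Omega$, for any passing candidate, the square roots of the expected counts under the candidate and under the truth differ by at most twice the tolerance. All laws have densities, so this extends to real parameters.

### A.2. Consequences of Step 1

Work on $\Omega$. Let $(\mu,G)$ pass Step 1 and put $\Delta=\mu-m$. Take a run $A$ near a point $x\in\mathcal E$, and let $P$ be the Taylor polynomial of $m$ at $x$ of degree $p-1$. Let $\alpha$ and $\beta$ be the empirical laws over $A$ of $(m-P)(x_i)$ and $(\mu-P)(x_i)-\Delta(x)$. Then

$$H_D\big(\bar F*\alpha,\ (G*\beta)_{\Delta(x)}\big)\le2\log n\,\sqrt{D/|A|}.\tag{2}$$

**Lemma 7** *The oscillation $\omega$ of $\Delta$ on $\mathcal E$ is at most $D^C\delta$, and $|\Delta'|\le D^C\delta/h$ there.*

**Proof** We have $\omega\le2B$, so $|\Delta'|\le C\omega^{1-1/p}$ on $\mathcal E$. It suffices to bound $\omega$, and we may assume $\omega>\delta$. Take runs of length $\theta\omega^{1/p}$ next to a maximum and a minimum of $\Delta$, where $\theta$ is a small constant. Their laws $\alpha_\pm,\beta_\pm$ are supported in $[-\gamma,\gamma]$ with $\gamma=C\theta\omega$.

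In Case 1, convolve (2) for each run with the $\beta$ of the other run. Both resulting inequalities compare a translate of $F$ with $G*\beta_+*\beta_-$, and the two translates differ by $\omega$. Hence

$$cH(\omega)\le H_D(F,F_\omega)\le C\log n\sqrt{D/(n\theta\omega^{1/p})}+C\theta^{a/2}H(\omega).$$

For small $\theta$ this gives $n\omega^{1/p}H^2(\omega)\le CD\log^2n$, and Lemma 5(b) applies.

In Case 2, use the Step 1 inequalities for half-lines. Sandwiching the distribution function of $G$ between those from the two runs gives

$$\bar F(y-\gamma)-\bar F(y-\omega+3\gamma)\le C\log n/\sqrt{n\theta\omega^{1/p}}\quad\text{for all }y.$$

If $\gamma\le\omega/8$, the left side is at least $c\omega$ for some $y$. Since $\delta\asymp n^{-p/(2p+1)}$ in this case, the claim follows. ■

Let $w$ be the dyadic number in $[\delta/s,2\delta/s)$, and let $j_*=\lfloor(\log\log n)^{5/2}\rfloor$. Put $U^\circ=U_w^{j_*}$ in Case 1 and $U^\circ=U_\sigma^3$ in Case 2.

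**Lemma 8** *Fix $\eta\in(0,1)$ and suppose $\inf_yH_D^2(G*U^\circ,F_y)>\eta/k$. Then there are a noise law $U$ used in Step 2 and a number $d$, with $\eta/(4k)\le d^2\le D^C/k$, such that $\tilde G=G*U$ and $\tilde F=\bar F*U$ satisfy*

$$\inf_yH_D(\tilde G,F_y)\ge d,\qquad H_D^2(\tilde G,\tilde G_t)\le25d^2|t|/w\quad(|t|\le w),\tag{3}$$

$$H(\tilde F,F)=o(k^{-1/2}),\qquad H(\tilde F,\tilde F_t)\le H(t).\tag{4}$$

**Proof** In Case 2, take $U=U^\circ$ and $d^2=\eta/k$. Then (3) follows from $H(\tilde G,\tilde G_t)\le C|t|$ and $k\delta^2\asymp1$, and (4) is immediate.

In Case 1, (4) holds for every $U_w^j$ with $j\le j_*$, because $j_*w=o(\delta)$. Put $G^j=G*U_w^j$ and $d_j=\inf_yH_D(G^j,F_y)$. A uniform law on $[0,w]$ and its shift by $t$ share all but a fraction $|t|/w$ of their mass, and the remaining parts are translates by $w$. Convexity therefore gives

$$H_D(G^j,G^j_t)\le\sqrt{|t|/w}\,\{2d_{j-1}+H(w)\},\qquad|t|\le w.\tag{5}$$

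Let $\omega_j=1+\sqrt k\,d_j\le1+\sqrt{2k}$. Apply (2) to a run of length $hD^{-C_1}/\omega_{j-1}$. For large $C_1$, Lemma 7 shows that $\alpha$ and $\beta$ are supported within $w/\omega_{j-1}$ of zero. Thus $H_D(G*\beta,F_y)\le D^C\sqrt{\omega_{j-1}/k}$ for some $y$.

Convolve this with $U_w^j$, and remove $\beta$ by (5). We obtain $\omega_j\le D^C\sqrt{\omega_{j-1}}$. Iterating, $d_j^2\le D^C/k$ for $\log_2\log n\le j\le j_*$.

Also $d_j\ge d_{j_*}-o(k^{-1/2})\ge\sqrt{\eta/(4k)}$ for all $j\le j_*$. Since $j_*/\log D\to\infty$, the $d_j$ cannot halve at every step of the above range. So $d_{j-1}\le2d_j$ for some $j$ in it. Take $U=U_w^j$ and $d=d_j$, and use (5) with $H(w)=o(k^{-1/2})$. ■

### A.3. A Polynomial Device

In this subsection $s$ may be any integer between a large constant and $\lceil(\log\log n)^3\rceil$. We keep $J=s^{10}$ and put $\ell=\lfloor k/(2J)\rfloor$.

A *probe* is a partition of $\mathbb R^\ell$ into at most $2s+1$ sets of $\mathcal T_\ell$. For a law $Q$, let $r(Q)$ be the vector of square roots of the probabilities of these sets, with the Euclidean norm. The next lemma uses the dyadic likelihood-ratio bands behind reverse data-processing inequalities (Pensia, Jog and Loh, 2024).

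**Lemma 9** *Let $P=\otimes P_i$ and $Q=\otimes Q_i$, where the pair $(P_i,Q_i)$ changes at most $N-2$ times. Let $A$ be a run of indices and $S=\sum_{i\in A}H_D^2(P_i,Q_i)$. There is a probe with*

$$|r(P)-r(Q)|^2\ge\min(S,1)/12-4^{-s}.$$

*For this probe, $|r(P')-r(Q')|^2\le\sum_{i\in A}H_D^2(P_i',Q_i')$ for all product laws $P',Q'$.*

**Proof** Group each coordinate in $A$ by a partition that retains half of $H_D^2(P_i,Q_i)$, and discard the other coordinates. The resulting mass functions $\pi,\pi'$ satisfy $H^2(\pi,\pi')\ge2-2e^{-S/4}\ge\min(S,1)/3$.

For $1\le j\le s$, let $T$ be the band $\{2^{-j}<1-\sqrt{\pi'/\pi}\le2^{1-j}\}$. Then

$$\{\sqrt{\pi(T)}-\sqrt{\pi'(T)}\}^2\ge4^{-j}\pi(T)\ge\tfrac14\sum_T(\sqrt\pi-\sqrt{\pi'})^2.$$

Form $s$ more bands with $\pi$ and $\pi'$ exchanged. The remaining central band contributes at most $2\cdot4^{-s}$ to $H^2(\pi,\pi')$.

The bands are intervals for the log-likelihood ratio. They belong to $\mathcal T_\ell$ once infinite terms are replaced by large finite ones. The last claim holds because the probe depends only on the grouped coordinates. ■

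That degree-$J$ polynomials give resolution $1/J$ is the basis of moment methods for binomial mixtures (Tian, Kong and Valiant, 2017). The Fejér distribution used next is the output law of quantum amplitude estimation (Brassard et al., 2002). It appears only in the analysis.

**Lemma 10** *To each probe one can attach a random answer, with law determined by $Q$, such that the following hold.*

*(a) The answer is within $20s^{-11/2}$ of $r(Q)$, except with probability $e^{-s}/s$.*

*(b) Suppose a procedure asks at most $2s$ probes, each chosen from the earlier answers. For any function $\Psi$ of the answers with $|\Psi|\le1$,*

$$\mathrm E\Psi=\sum_\alpha c_\alpha\prod_{i=1}^JQ(T_{\alpha,i}),\qquad\sum_\alpha|c_\alpha|\le C^J,\tag{6}$$

*where the coefficients and the sets $T_{\alpha,i}\in\mathcal T_\ell$ do not depend on $Q$.*

**Proof** Let $M=s^6$ and $\Phi(x)=\sin^2(Mx)/(M^2\sin^2x)$. For $q=\sin^2\theta$ with $\theta\in[0,\pi/2]$, define

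$$\lambda_z(q)=\tfrac12\{\Phi(\theta-\pi z/M)+\Phi(\theta+\pi z/M)\},\qquad z=0,\dots,M-1.$$

By the Fourier expansion of $\Phi$, these are nonnegative polynomials in $q$ of degree less than $M$ that sum to one.

Draw $z$ with these probabilities, and let $\hat\theta$ be the distance from $\pi z/M$ to $\pi\mathbb Z$. As $\Phi(x)\le\pi^2/(2Mx)^2$ for $|x|\le\pi/2$,

$$\mathrm P(|\hat\theta-\theta|>3\pi/M)\le\tfrac12\sum_{j\ge3}j^{-2}<\tfrac14.$$

The median of $16s+1$ independent draws therefore errs by more than $10/M$ with probability at most $e^{-2s}$. Do this for each set $T$ of the probe with $q=Q(T)$, and report the sines of the medians. This proves (a).

A procedure makes at most $2s(2s+1)(16s+1)\le J/M$ draws. Expanding in shifted Chebyshev polynomials shows that the absolute coefficients of all the $\lambda_z$ sum to at most $2M^26^M\le C^M$. Multiply along the tree of possible draws, and pad with $T=\mathbb R^\ell$, to get (6). ■

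Let $\mathcal U$ consist of the functions on $[0,1]$ with $\|u\|\le\exp(s^{3/4})$ and $2L$-Lipschitz $(p-1)$th derivative. Divide $[0,1]$ into $\lfloor N/2\rfloor$ equal intervals, and let $\bar u$ be $u$ frozen at the left endpoint of each. Put $t_i=2J(i-1)/k$ and

$$Q_u=\bigotimes_{i\le\ell}F_{\delta\bar u(t_i)}.$$

**Lemma 11** *For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that the following holds for all sufficiently large $s$ and $n$. A procedure asking at most $s$ probes outputs $\hat u\in\mathcal U$ with $\mathrm P(\|\hat u-u\|>\varepsilon)\le e^{-s}$, whenever $u\in\mathcal U$ and $H^2(Q,Q_u)\le c_\varepsilon/J$.*

**Proof** Start from $z=0$ and $t=\exp(s^{3/4})$. Given $\|z-u\|\le t$ with $t>\varepsilon$, we show how to halve $t$.

Let $\xi<1/4$ be a small constant. The set $\{v\in\mathcal U:\|v-z\|\le t\}$ has a $\xi t$-net of at most $C_\varepsilon$ of its own points. If two net points satisfy $\|v-v'\|\ge t/4$, then by the Landau–Kolmogorov inequality $|\bar v-\bar v'|\ge t/8$ on an interval whose length depends only on $\varepsilon$.

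For small $\kappa=\kappa_\varepsilon$, Lemma 5(b) shows that this interval contains a run of $\lfloor\kappa/\{JH^2(t\delta)\}\rfloor\ge1$ points $t_i$. By Lemmas 5(c) and 9, a probe on this run has

$$|r(Q_v)-r(Q_{v'})|\ge c\sqrt{\kappa/J},$$

with $c$ independent of $\varepsilon$ and $\xi$. Ask it, and say that $v$ beats $v'$ if the answer is closer to $r(Q_v)$ than to $r(Q_{v'})$.

Let $v^*$ be the net point nearest to $u$. For each of these probes, (A1) gives

$$|r(Q)-r(Q_{v^*})|\le\sqrt{c_\varepsilon/J}+C\sqrt{\xi^a\kappa/J}.$$

The error in Lemma 10(a) is $o(J^{-1/2})$ as $s\to\infty$. So for small $\xi$ and $c_\varepsilon$, unless an answer fails, $v^*$ beats every net point at distance at least $t/4$.

Replace $z$ by a net point with that property, if one exists. It lies within $t/4$ of $v^*$, and hence within $t/2$ of $u$. In all, $O_\varepsilon(s^{3/4})\le s$ probes are asked. ■

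### A.4. Consequences of Step 2

We return to $s=\lceil(\log\log n)^3\rceil$.

**Proposition 12** *For every $\eta\in(0,1)$ and all large $n$, on $\Omega$, each $G\in\hat{\mathcal G}$ satisfies $\inf_yH_D^2(G*U^\circ,F_y)\le\eta/k$.*

**Proof** Suppose a surviving candidate $(\mu,G)$ violates this. Take $U$ and $d$ from Lemma 8, and consider Step 2 with noise $U$ and $\ell=\lfloor k/(2J)\rfloor$. There are of order $1/h$ blocks. For a block starting at $x$, define

$$u_b(t)=(m-\tilde m)(x+ht)/\delta,\qquad v_b(t)=(\mu-\tilde m)(x+ht)/\delta,\qquad0\le t\le1.$$

Discard the $O(1)$ blocks for which $x+h\notin\mathcal E$.

The class $\mathcal T_\ell$ and property (3) are invariant under translation. We may therefore subtract one constant from all the $u_b$ and another from all the $v_b$. By Lemma 7, these functions and their first derivatives are then bounded by $D^C$. In particular, they lie in $\mathcal U$.

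Let $Q^b$ and $P^b$ be the laws of $R^{b,1}$ under the truth and under the candidate. The coordinates of the other vectors $R^{b,i}$ have laws shifted by at most $D^CJ\delta/k$. By (3), (4) and Lemma 5, such shifts change the probability of a set in $\mathcal T_\ell$ by at most $n^{-c}$. Step 2 thus gives, for all $T_1,\dots,T_J\in\mathcal T_\ell$,

$$\Big|\operatorname*{ave}_b\prod_iQ^b(T_i)-\operatorname*{ave}_b\prod_iP^b(T_i)\Big|\le CN\sqrt h+Jn^{-c}\le n^{-c'}.\tag{7}$$

Also, $H^2(Q^b,Q_{u_b})=o(1/J)$ by (4).

Fix a small $\varepsilon$. The class $\mathcal U$ has an $(\varepsilon/s)$-net with $e^{o(s)}$ points. Choose $b$ uniformly, and run the procedure of Lemma 11 on $P^b$. By the pigeonhole principle there are net points $v,z$ such that

$$\mathrm P(\|v_b-v\|\le\varepsilon/s,\ \|\hat u-z\|\le\varepsilon)\ge e^{-o(s)}.$$

Put $P^\circ=\otimes_i\tilde G_{\delta\bar v(t_i)}$. Apply Lemma 9 to $P^\circ$ and $Q_z$ on the first $\lfloor\eta/(16Jd^2)\rfloor$ coordinates. This number is at most $\ell$ and tends to infinity. By (3) and Lemma 5(b), the resulting probe satisfies

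$$|r(P^\circ)-r(Q_z)|^2\ge c\eta/J,$$

$$|r(P^b)-r(P^\circ)|^2\le C\varepsilon\eta/J\quad\text{if }\|v_b-v\|\le\varepsilon/s,$$

$$|r(Q^b)-r(Q_z)|^2\le C\varepsilon^a/J\quad\text{if }\|u_b-z\|\le2\varepsilon.$$

Append this probe to the procedure. Let $\mathcal A$ be the event that $\|\hat u-z\|\le\varepsilon$ and the last answer is closer to $r(P^\circ)$ than to $r(Q_z)$.

If $\varepsilon$ is small enough in terms of $\eta$, the average probability of $\mathcal A$ under the $P^b$ is at least $e^{-o(s)}$. Under each $Q^b$ it is at most $2e^{-s}$, because $\mathcal A$ requires either $\hat u$ or the last answer to fail. But (6) and (7) show that the two averages differ by at most $C^Jn^{-c'}=o(e^{-s})$. This is a contradiction. ■

### A.5. The Minimax Step

The *jet* of $m$ at $x$ is $\mathbf j_x(m)=(m^{(i)}(x)h^i/\delta)_{0\le i<p}$, with the maximum norm. A jet determines a polynomial of degree less than $p$. The next lemma follows the testing construction of Le Cam and Birgé (see Birgé, 2006).

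**Lemma 13** *Consider an interval of length $h$ in $[0,1]$ with endpoint $x$. There is an estimator $\hat{\mathbf j}$, using $F$ and the observations in that interval, such that for all $m\in\mathcal M$, all $G$ with $H_D^2(G,F)\le1/k$, and all $y>0$,*

$$\mathrm P_{m,G}(|\hat{\mathbf j}-\mathbf j_x(m)|>y)\le Ce^{-cy^a}+e^{-n^c}.$$

**Proof** Search over the integer jets within $n^{2p}$ of $(\text{sample median}/\delta,0,\dots,0)$. Except with probability $e^{-ck}$, this set contains the integer jet $\theta^*$ nearest to the truth.

For two jets $\theta,\theta'$, group the $i$th observation into at most $D$ intervals, retaining half of $H_D^2$ between the two shifts of $F$. Let $\pi_i,\pi_i'$ be the cell probabilities, and set

$$\psi_i=\frac{\pi_i-\pi_i'}{\pi_i+\pi_i'},\qquad d_i=\sum\frac{(\pi_i-\pi_i')^2}{\pi_i+\pi_i'}.$$

Say that $\theta$ beats $\theta'$ if $\sum_i\psi_i(Y_i)>0$. The two polynomials differ by at least $c\delta|\theta-\theta'|$ at $ck$ design points. So Lemma 5 gives $\sum d_i\ge c\min(|\theta-\theta'|^a,\delta^{-a})$.

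For $\theta=\theta^*$, the true cell probabilities are within Hellinger distance $\gamma=C/\sqrt k$ of $\pi_i$. Under $\pi_i$, the variable $\psi_i$ has mean $d_i/2$ and second moment at most $d_i$. By the Cauchy–Schwarz inequality, under the truth,

$$\mathrm E\psi_i\ge d_i/4-5\gamma^2,\qquad\mathrm E\psi_i^2\le2d_i+2\gamma^2.$$

Hence $\mathrm Ee^{-\psi_i/16}\le\exp(\gamma^2-d_i/128)$, and $\theta^*$ fails to beat $\theta'$ with probability at most $C\exp(-\sum d_i/128)$.

Choose $\hat{\mathbf j}$ to minimize the largest distance to a jet that it does not beat. If $\theta^*$ beats every jet farther than $y$ from it, then $|\hat{\mathbf j}-\theta^*|\le y$. A union bound over the integer jets within $2n^{2p}$ of $\theta^*$ completes the proof. ■

Let $W_K=[x_0-Kh,x_0+Kh]\cap[0,1]$. Consider the functions on $W_K$ with $L$-Lipschitz $(p-1)$th derivative and $|\mathbf j_{x_0}|\le\Lambda$. Let $R(\Lambda,K)$ be the minimax risk for $\tau$ over this class, with errors $F$ and data in $W_K$.

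For fixed $\Lambda,K$ and large $n$, such functions extend to members of $\mathcal M$ by their Taylor polynomials at the ends of $W_K$. The next proof randomizes a pilot estimator, in the manner of Le Cam's discretization device.

**Lemma 14** *Let $\eta_n\to0$ and $\mathcal B=\{G:\inf_yH_D^2(G,F_y)\le\eta_n/k\}$. For fixed $\Lambda,K\ge1$,*

$$V(\mathcal B)\le R(\Lambda,K)+C\Lambda^{-1/2}\rho^2+o(\rho^2),$$

*where $C$ does not depend on $\Lambda$ or $K$.*

**Proof** Since $\mathcal M$ is closed under adding constants, we may assume $H_D^2(G,F)\le2\eta_n/k$. Take $\hat{\mathbf j}$ at $x_0$ from Lemma 13, and let $\zeta$ be independent and uniform on $[-\Lambda,\Lambda]^p$. Let $\hat P$ and $P^\circ$ be the polynomials with jets $\hat{\mathbf j}+\zeta$ and $\mathbf j_{x_0}(m)+\zeta$. The laws of $(Y,\hat P)$ and $(Y,P^\circ)$ differ in total variation by at most

$$\mathrm E\min(1,p|\hat{\mathbf j}-\mathbf j_{x_0}(m)|/\Lambda)\le C/\Lambda.$$

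Define $\Psi(Y,P)$ as follows. Subtract $P$ from the data in $W_K$, and redraw them as in (A2) with $t=C_{\Lambda,K}\delta$. Then apply a minimax estimator for $R(\Lambda,K)$ and add $\tau(P)$.

The function $m-P^\circ$ is in the local class, is bounded by $t$ on $W_K$, and is independent of the errors. With $P=P^\circ$, the redrawn data are therefore within total variation $o(1)$ of data with this regression function and errors $F$.

Finally, project $\Psi(Y,\hat P)$ onto $\rho\hat{\mathbf j}_\nu\pm\Lambda^{1/4}\rho$, and then onto $[-B,B]$. When $|\hat{\mathbf j}-\mathbf j_{x_0}(m)|\le\Lambda^{1/4}$, the loss is at most

$$\min\big[\{\Psi(Y,\hat P)-\tau(m)\}^2,\ 4\Lambda^{1/2}\rho^2\big].$$

By the two total variation bounds, the mean of this quantity is at most $R(\Lambda,K)+C\Lambda^{-1/2}\rho^2+o(\rho^2)$. By Lemma 13, the complementary event contributes at most $C\Lambda^{-1/2}\rho^2+o(\rho^2)$. Averaging over the auxiliary randomness cannot increase the risk. ■

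It remains to show that distant observations do not help an estimator that knows $F$.

**Lemma 15** *For every $\Lambda\ge1$ and $\varepsilon>0$ there is $\bar K$ such that $R(\Lambda,\bar K)\le R_n(F)+\varepsilon\rho^2$ for all large $n$.*

**Proof** Estimators with values in $[-\Lambda\rho,\Lambda\rho]$ form a weak\* compact convex set, on which each risk is convex and lower semicontinuous. By the minimax theorem, some finitely supported prior has Bayes risk $R(\Lambda,\bar K)-o(\rho^2)$.

Let $\mathcal F_K$ be generated by the data in $W_K$, and put $\tau_K=\mathrm E(\tau\mid\mathcal F_K)$. Martingale increments are orthogonal, so for some integer $1\le K<\bar K$,

$$\mathrm E(\tau_{K+1}-\tau_K)^2\le\Lambda^2\rho^2/(\bar K-1).\tag{8}$$

We describe a construction at the right end $x_+$ of $W_K$. It is done independently at the left end, and omitted at an end that equals $0$ or $1$.

*Side information.* Apply Lemma 13 on $[x_+-h,x_+]$ to obtain $\hat{\mathbf j}$, with polynomial $\hat P$. Put $u(t)=(m-\hat P)(x_++ht)/\delta$. Given $\varepsilon_1>0$, fix $s$ so large, independently of $\bar K$, that $\mathrm P(u\notin\mathcal U)\le\varepsilon_1$ and Lemma 11 has accuracy $\varepsilon_1$ and failure probability at most $\varepsilon_1$.

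Run that procedure on $Q_u$, and let $\mathcal Z$ collect the answers from both ends. By the Landau–Kolmogorov inequality, $\hat{\mathbf j}+(\hat u^{(i)}(0))_{i<p}$ is within $C\varepsilon_1^{1/p}$ of $\mathbf j_{x_+}(m)$, except with probability $2\varepsilon_1$.

*The side information is nearly useless.* Put $\Gamma=\mathrm E(\tau\mid\mathcal F_K,\mathcal Z)-\tau_K$. With probability tending to one, $\|u\|\le\log n$. On that event, the residuals from $\hat P$ in $(x_+,x_++h]$ contain $J$ interlaced vectors whose joint law, given $m$ and $\mathcal F_K$, is within total variation $o(1)$ of $Q_u^{\otimes J}$.

In (6), replace each $Q(T_{\alpha,i})$ by the indicator that the $i$th vector lies in $T_{\alpha,i}$. This produces an $\mathcal F_{K+1}$-measurable $\tilde\Gamma$ with $|\tilde\Gamma|\le2\Lambda\rho C^{2J}$ and

$$\mathrm E\big|\mathrm E(\tilde\Gamma-\Gamma\mid m,\mathcal F_K)\big|=o(\rho).$$

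Therefore, by (8),

$$\mathrm E\Gamma^2=\mathrm E(\tau-\tau_K)\Gamma=\mathrm E(\tau_{K+1}-\tau_K)\tilde\Gamma+o(\rho^2)\le\frac{2\Lambda^2C^{2J}\rho^2}{\sqrt{\bar K-1}}+o(\rho^2).\tag{9}$$

*The side information simulates the distant data.* Let $P_+$ be the Taylor polynomial of $m$ at $x_+$. Let $P_\zeta$ have an independent jet $\zeta$, uniform on $[-\varepsilon_2,\varepsilon_2]^p$. Fix a smooth function $\chi$ that vanishes near $0$ and equals one on $[1,\infty)$. Define $m^*=m$ on $W_K$, and

$$m^*(x)=P_+(x)+\chi\{(x-x_+)/h\}P_\zeta(x),\qquad x>x_+.$$

For small $\varepsilon_2$ we have $m^*\in\mathcal M$. Moreover $\tau(m^*)=\tau(m)$, and $m^*$ is independent of the errors.

Take a minimax estimator for $R_n(F)$, projected onto $[-\Lambda\rho,\Lambda\rho]$. Give it the real data in $W_K$ and fresh data from $m^*$ elsewhere. Its risk is at most $R_n(F)$.

Now make two changes in the fresh data. Replacing $\chi$ by one costs at most $C\varepsilon_2^{a/2}$ in total variation, by Lemma 5(b). Replacing the jet of $P_+$ by its estimate costs at most $C\varepsilon_1^{1/p}/\varepsilon_2$, because of the uniform variable $\zeta$. The result is a randomized function of $\mathcal F_K$ and $\mathcal Z$. Hence

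$$\mathrm E\{\tau-\mathrm E(\tau\mid\mathcal F_K,\mathcal Z)\}^2\le R_n(F)+C\Lambda^2\rho^2(\varepsilon_2^{a/2}+\varepsilon_1^{1/p}/\varepsilon_2).\tag{10}$$

The Bayes risk is at most $\mathrm E(\tau-\tau_K)^2$, which is the sum of the left sides of (9) and (10). Choose $\varepsilon_2$, then $\varepsilon_1$ and $s$, and finally $\bar K$. ■

**Proof of Theorem 1** Proposition 12 holds with some sequence $\eta_n\to0$ in place of $\eta$. An estimator may add $U^\circ$ noise to its data, so $V(\hat{\mathcal G})\le V(\mathcal B)$ on $\Omega$. Lemmas 14 and 15, with $\Lambda$ arbitrarily large, give $V(\mathcal B)\le R_n(F)+o(\rho^2)$.

On $\Omega$ we have $G^\circ\in\hat{\mathcal G}$, and the data outside $\mathcal E$ are independent of the screening. The risk of our estimator is thus at most $V(\mathcal B)+Cn^{-5p}$, uniformly in $m$. By Lemma 5(a) and (d), this proves (1).

In Case 1, the reverse inequality follows from the definition of $R_n(F)$. Lemmas 5(d) and 13 give $R_n(F)\asymp\rho^2$. ■

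## Appendix B. Proof of Proposition 2

It suffices to check (A1) for small $t$. For (A2), attach to each cell $I$ the density proportional to $e_I^2$, for a function $e_I\ge0$ on $I$. Write $\varphi_y=\varphi(\cdot-y)$. The squared Hellinger loss is at most twice

$$\sum_I\inf_{\lambda\in\mathbb R}\int_I(\varphi_y-\lambda e_I)^2.\tag{11}$$

This follows from $1-\cos\theta\le\sin^2\theta$ on $[0,\pi/2]$, and any density may be used when $e_I=0$. We show that (11) is $o(H^2(t))$ uniformly in $|y|\le t$. Put $R=\lceil\log(1/t)\rceil$.

**Case (i).** Here $\varphi_y=\varphi-y\varphi'+o(y)$ in $L_2$. So $H(t)\asymp t$, and (A1) holds. As $\varphi'=0$ almost everywhere on $\{\varphi=0\}$, we can approximate $\varphi'$ in $L_2$ by $\varphi$ times a step function. Use its steps as cells with $e_I=\varphi$, and let the approximation improve slowly as $t\to0$.

**Case (ii).** If $f$ has a jump, then $ct\le H^2(t)\le\int|f-f_t|\le2t\|f\|$, which gives (A1).

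Otherwise $\varphi$ is Lipschitz near a mode $z$. Let $\varphi_1(x)=\varphi(\min(x,z))$ and $\varphi_2(x)=\varphi(\max(x,z))$, and put $H_i^2(t)=\int\{\varphi_i(x+t)-\varphi_i(x)\}^2dx$. Then $H\le H_1+H_2$ and $H_i^2(t)\le H^2(t)+O(t^3)$. Since $\varphi_i$ is monotone, $H_i^2$ is increasing and superadditive. So $H_i^2(t')\le2(t'/t)H_i^2(t)$, and (A1) holds with $a=1$.

By (A1), it is enough to bound (11) on the grid of shifts $y\in[-t,t]$ with spacing $t/R$. For two grid points, the ratio $\varphi_y/\varphi_{y'}$ is monotone on the common support. Cut at all support endpoints. Also cut where $1-\varphi_y/\varphi_{y'}$ crosses zero or one of the levels $(1+1/R)^{-i}\in[t^2/2,1]$. This makes $O(R^4)$ cells.

On each cell one grid function $\varphi_{y'}$ dominates the others, and we take it as $e_I$. The cell contributes at most

$$\int_I\{R^{-2}(\varphi_y-\varphi_{y'})^2+t^4\varphi_{y'}^2\}.$$

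Summing over the $2R+1$ possible values of $y'$ gives $CR\{R^{-2}H^2(t)+t^4\}=o(H^2(t))$.

**Case (iii).** If there is no exponent, case (i) applies. Otherwise, the order of $H^2$ is classical (Ibragimov and Has'minskii, 1981), and we recall the computation.

Points within $2t$ of the singular set contribute $O(t^{1+2\gamma_0})$. The others contribute at most $t^2\int_{\mathrm{dist}\ge t}\varphi'^2$. Conversely, a jump contributes at least $ct$, and a side with exponent $\gamma_0\neq0$ contributes at least $ct^2\int_t^cx^{2\gamma_0-2}dx$. This gives the stated orders, and hence (A1).

Within distance $Rt$ of the singular set, use cells of length $t/R$ with $e_I=1$. Writing the variance on each cell as a double integral bounds their total contribution by $\sup_{t'\le t/R}H^2(t')=o(H^2(t))$.

Elsewhere take $e_I=\varphi$. If $\gamma_0<1/2$, no further cuts are needed, because

$$t^2\int_{\mathrm{dist}\ge(R-1)t}\varphi'^2=o(t^{1+2\gamma_0}).$$

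If $\gamma_0=1/2$, cut the distances between $Rt$ and $1/R$ geometrically with ratio $1+1/R$, which adds $O(R^2)$ cells. On a singular side, $\varphi_y-\varphi=-y\varphi'\{1+o(1)\}$, and $\varphi'/\varphi$ is constant on each cell up to a factor $1+o(1)$. These cells contribute $o(t^2R)$. All the remaining cells contribute $O(t^2\log R)$. ■

## Appendix C. Proof of Corollary 3

First let $\mathcal I(f)<\infty$. We use the variational formula

$$\mathcal I(f)=\sup_\psi\frac{\{\mathrm E\psi'(\epsilon)\}^2}{\mathrm E\psi^2(\epsilon)},$$

where $\psi$ is smooth and compactly supported (Huber and Ronchetti, 2009, Chapter 4). Let $\kappa(u)=\frac{15}8(5u-7u^3)$ on $[-1,1]$. In the local problem defining $R(\Lambda,K)$, take a bandwidth $b\asymp h$, a large $K$, and

$$T=\frac1{nb^2}\sum_i\kappa\Big(\frac{x_i-x_0}b\Big)\frac{\psi(Y_i)-\mathrm E\psi(\epsilon)}{\mathrm E\psi'(\epsilon)}.$$

There $m=O(\delta)$ and $\int\kappa^2=75/8$. So the variance is at most $\{1+o(1)\}75v/(8nb^3)$, where $v=\mathrm E\psi^2/(\mathrm E\psi')^2$.

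By Taylor's formula, the bias is

$$-\frac{b^4}{1536}\int_{-1}^1(1-|t|)^5(5+25|t|+15t^2+3|t|^3)\,m^{(5)}(x_0+bt)\,dt+o(\rho).$$

Its absolute value is at most $Lb^4/504+o(\rho)$. Optimizing $b$ and letting $v$ decrease to $1/\mathcal I(f)$ gives

$$\limsup n^{8/11}R(\Lambda,K)\le c_*L^{6/11}\mathcal I(f)^{-8/11}$$

for large $K$. As $R_n(F)\le V(\mathcal B)$, Lemma 14 with $\Lambda\to\infty$ gives the same bound for $R_n(F)$. Theorem 1 now applies.

If $\mathcal I(f)=\infty$, apply (1) in Case 2, and use the bound just proved for $\bar F*U_\sigma^3$. By the variational formula, the Fisher information of this law tends to infinity as $\sigma\to0$. ■

## Appendix D. Proof of Theorem 4

We may assume $|T_n|\le B$. The continuous densities that vanish at infinity form a complete metric space under the sum of the $L_1$ and supremum norms. Both sides of the asserted inequality are continuous on this space.

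If the theorem fails, Baire's theorem gives an open ball on which the reverse inequality holds for all $n\ge n_0$. After Gaussian smoothing, we may center the ball at a positive Lipschitz density $f_0$ with finite Fisher information and bounded variation.

Put $w=n^{-4}$ and cut $[0,1]$ into $n^4$ equal cells. For independent random signs $v_j$, let $\phi_v(x)=v_j\sin(2\pi x/w)$ on the $j$th cell, and $\phi_v=0$ outside $[0,1]$. For a small fixed $\eta>0$, all the functions $f_v=f_0+\eta\phi_v$ are densities in the ball.

The average over $v$ of the joint error density agrees with $f_0^{\otimes n}$ unless two errors fall in one cell. The two laws are therefore within total variation $O(n^{-2})$. By Lemma 5(d), for some $m$ the average risk of $T_n$ over $v$ is at least $cn^{-8/11}$.

By Hoeffding's inequality, except with probability $e^{-cn^4}$, all the sums $\sum_jv_jv_{j+l}$ with $l\ge1$ are at most $n^4/4$ in absolute value. Fix such a $v$ for which the risk is at least $cn^{-8/11}$.

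For $|t|\ge w$ we then have $|\int\phi_v(x)\phi_v(x-t)dx|\le1/4$, while $\int\phi_v^2=1/2$. Thus

$$\int\{f_v(x)-f_v(x-t)\}\phi_v(x)\,dx\ge\eta/4-O(w).$$

So the Hellinger function of $f_v$ satisfies $H(t)\ge c$ for $|t|\ge w$. Since $f_v$ has total variation $O(1/w)$, also $H^2(t)\le C|t|/w$. The constants do not depend on $n$ or $v$.

Now repeat the construction of Lemma 13 for the known density $f_v$, without grouping, using $h=(\log n)^2/n$ and $\delta=h^5$. The total squared Hellinger misfit of the nearest lattice polynomial is $O(nh\delta/w)=o(1)$. It therefore beats each lattice polynomial at distance at least $Cw$, except with probability $\exp(-c\log^2n)$. There are only polynomially many competitors.

The derivative is thus estimated to within $Cw/h$, and the known-density risk for $f_v$ is at most $n^{-6}$ for large $n$. This contradicts the reverse inequality, because $cn^{-8/11}>n^5\cdot n^{-6}$. ■
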